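# Persistent Safety Without the Curses of Dimension and Horizon: Polynomial-Time Reachability Estimation for Contracting Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic reachability asks for the least probability that a controlled system enters an unsafe set before a deadline. Standard methods with guarantees take time exponential in the state dimension or in the horizon. We remove both exponentials for a class of nonlinear systems: the nominal dynamics are Lipschitz and contracting, Gaussian noise acts on the highest derivative, and a fixed finite set of actions adds a bounded force. The unsafe set may be any measurable, time-varying set. It is checked at every step and known only through queries.

For $N$ steps, with $\tau$ steps per unit time, we compute the least violation probability and a controller attaining it, to additive error $\varepsilon$, with $(N\tau/\varepsilon)^C$ queries. The exponent depends on the order of the system, the Lipschitz constant, the force bound and the number of actions. It does not depend on the dimension or the unsafe set. The same bound holds for globally maximizing reward subject to maximal safety, with error $\varepsilon$ in each.

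The proof shows that the future beyond a logarithmic window can be summarized by two numbers. It also gives a sampling scheme for such windows that needs no regularity of the boundary. If either contraction or noise is dropped, exponentially many queries can be necessary.

## 1 Introduction

A safety-critical system must avoid failure for much longer than its own response time. Hamilton–Jacobi (HJ) reachability gives an exact description of the safest behavior, for deterministic [4] and stochastic systems [2, 3]. Computing that behavior is the difficulty. Grids grow exponentially with the dimension. Simulation trees avoid the grid, but grow exponentially with the horizon [12].

Ganai, Gong, Yu, Herbert and Gao [1] approach the problem through reinforcement learning. Their method, RESPO, learns a *reachability estimation function* (REF), the probability of a future violation, and optimizes reward around it. It performs well on high-dimensional tasks. Its convergence theorem, however, is asymptotic and local, and concerns finite state spaces. This leaves the underlying question open: can the optimal REF, and the best policy attaining it, be computed efficiently when the dimension and the horizon are both large?

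There are two obstacles. First, safety is a hitting event, so the sensitivity of the value to an action becomes singular near the unsafe set as the time step shrinks. Second, a violation is remembered forever. Even if the physical system forgets its initial state quickly, the process that records violations does not.

We overcome both for systems with Gaussian noise on the highest derivative, Lipschitz nominal dynamics, and a bounded force chosen from a fixed finite set of actions. The contributions are:

- **A short-memory theorem.** If the nominal dynamics contract, looking ahead $O(\log(N/\varepsilon))$ units of time suffices to be $\varepsilon$-optimally safe for all $N$ steps. With rewards present, the remaining future enters through two numbers. The constants do not depend on the dimension or the unsafe set (Theorem 1).

- **A planner for arbitrary unsafe sets.** Its query cost is independent of the dimension, polynomial in the accuracy and the step rate, and singly exponential in physical time. It does not need contraction (Theorem 2).

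- **A polynomial-time algorithm for persistent safety.** Under contraction, these results give the optimal REF and a globally $\varepsilon$-optimal controller in polynomial time (Theorem 3). This extends to the RESPO objective, with slack $\varepsilon$ in its constraint. It also extends to unknown dynamics, given a resettable simulator, Lipschitz forces and an idle action (Corollaries 1 and 2).

- **Lower bounds.** Neither contraction nor noise can simply be removed, and the exponential in Theorem 2 is necessary (Theorem 4).

The force bound may be any constant, so the total control energy grows with the horizon. The exponent of the polynomial depends on this bound and is large. The results concern complexity, and we make no claim of practical speed.

## 2 Related Work

### 2.1 Hamilton–Jacobi Reachability and Safe Learning

Dynamic programming for safety probabilities was developed in [2, 3]. Decomposition [5] reduces the dimension when the system and the target have suitable structure. Neural solvers [6] and reinforcement learning [1, 7, 8] scale further, without worst-case polynomial guarantees. Recent work includes control architectures for linear stochastic systems [9], a Monte Carlo scheme for viscous HJ equations [10], and certification of approximate probabilistic reachable sets [11]. We know of no earlier guarantee for optimal safety with general unsafe sets that is polynomial in dimension, horizon and accuracy together.

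### 2.2 Sampling Methods for High-Dimensional Control

Sparse sampling [12] has no dependence on the number of states. Beck et al. [13] obtain cost polynomial in $1/\varepsilon$ for discounted problems, with an exponent that is not bounded as the discount tends to one. The effect of noise on planning is also studied in [14].

The closest algorithms are multilevel Picard methods [15]. They and their variants solve classes of gradient-dependent semilinear equations at cost polynomial in dimension and accuracy [16, 17, 18]. Zhong [19] treats reflection at the boundary of an orthant. These results fix the time horizon and, to our knowledge, do not cover absorption on an arbitrary set. We use their multilevel recursion, the exponentially weighted norms of backward stochastic equations [27], and coupling by change of measure [25, 26]. The treatment of the hitting event is new.

### 2.3 Forgetting in Killed and Controlled Processes

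Classical forgetting theorems for killed processes impose mixing conditions on the killed or conditioned kernel [20, 21]. Dimension-free estimates are known for dissipative controlled systems without killing [22]. Our argument combines the near/far split of Hairer and Mattingly [23] with infimal convolution, as in Maurey's property $(\tau)$ [24], and assumes nothing about the killing. The outer loop of our algorithm is fitted value iteration [28].

## 3 Preliminaries

### 3.1 Controlled Stochastic Systems

The state $s=(s^1,\dots,s^p)\in(\mathbb R^m)^p$ has dimension $d=pm$. For $p=2$, its blocks are positions and velocities. Put
$$\mathsf Ss=(s^2,\dots,s^p,0),\qquad \mathsf Bv=(0,\dots,0,v).$$
One unit of time consists of an integer number $\tau\ge p$ of steps, each of length $\Delta=1/\tau$. From a given $s_0$, the system evolves by
$$s_{t+1}=s_t+\Delta\,\mathsf Ss_t+\mathsf B\big(\Delta\, b_t(s_t)+\Delta\, u_t(s_t,a_t)+\sqrt\Delta\, w_t\big),\qquad 0\le t<N. \tag{1}$$
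Actions $a_t$ lie in a finite set $\mathcal A$, and the $w_t$ are independent $\mathcal N(0,I_m)$ vectors. We call the system with $u=0$ *passive*. Vector norms are Euclidean and all functions are measurable. We use two assumptions:

- **A1** *(Regularity).* Each $b_t$ is $\Lambda$-Lipschitz, and $|u_t|\le U$.
- **A2** *(Contraction).* Two passive trajectories driven by the same noise always satisfy $|s_{t+\tau}-s'_{t+\tau}|\le\frac12|s_t-s'_t|$.

The drift $b_t$ may be unbounded and may include a stabilizing feedback. With a suitable unit of time and a small enough step, examples include gradient systems with smooth, strongly convex potentials and uniformly damped networks of linear oscillators.

Throughout, $C$ denotes a constant depending only on $p,\Lambda,U$ and $|\mathcal A|$. It may change from line to line.

### 3.2 Objectives and Model of Computation

A violation occurs at time $t$ if $h_t(s_t)>0$, where the safety loss $h_t\ge0$ is arbitrary. Define the flag and the augmented state by
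$$q_t=\max_{k\le t}\mathbb 1\{h_k(s_k)>0\},\qquad z_t=(s_t,q_t).$$
For costs with $|c_t|\le1$, we minimize
$$J(\pi)=\mathbb E^\pi\Big[\sum_{t<N}c_t(z_t,a_t)+c_N(z_N)\Big]$$
over randomized, history-dependent policies. The optimal value and action-value functions are $V_t$ and $Q_t$. Larger costs are handled by rescaling.

One *unit of work* is an evaluation of $b,u,h$ or $c$, or $O(d)$ real arithmetic operations, elementary function evaluations and random draws. The performance of a computed controller is averaged over all its randomness, including preprocessing. We take $0<\varepsilon<1/2$.

## 4 Stochastic Reachability over Long Horizons

### 4.1 Persistent Safety Has Short Memory

**Definition 1.** The REF of a policy at $s_0$ is $\phi^\pi=\mathbb P^\pi(q_N=1)$. The optimal REF is $\phi^*=\min_\pi\phi^\pi$.

This is the objective above with $c_N=q_N$ and no running cost.

The usual way to prove forgetting is to show that the difference of two value functions becomes nearly constant. That fails here. The difference vanishes where a violation is certain, and it can remain large elsewhere. We show instead that the difference nearly acquires a *single sign*.

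**Definition 2.** For bounded $F:\mathbb R^d\to\mathbb R$ and $\eta>0$, let $F_\pm=\max(\pm F,0)$ and
$$\Psi(F)=\sup_{x,y}F_+(x)\,F_-(y)\,e^{-\eta|x-y|}.$$

For $F\ge0$, write
$$\mathcal M_tF(x)=\sup_\pi\mathbb E^\pi[F(s_{t+\tau})\mid s_t=x],\qquad |F|_t=\sup_\pi\mathbb E^\pi F(s_t).$$
In these suprema the choice $u=0$ is also allowed. For a function of $z=(s,q)$, the notation $|F|_t$ refers to $\max_q|F(\cdot,q)|$.

**Proposition 1.** *Assume A1 and A2. There are $\eta>0$ and $\rho\in(0,1)$, depending only on $p,\Lambda,U$, such that bounded functions with $F'_+\le\mathcal M_tF_+$ and $F'_-\le\mathcal M_tF_-$ satisfy*
$$\Psi(F')\le\rho^2\,\Psi(F).$$
*Moreover, $|F_+|_t\,|F_-|_t\le2\Psi(F)$ for every $t$, and likewise from any other initial time and state.*

If a terminal constant is tuned so that the positive and negative parts have equal size, the proposition makes both small. We need one such constant for each value of the flag.

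**Definition 3.** Fix $H=k\tau$ and $t$ with $t+2H\le N$. For a function $V$ of $z$, let $\mathcal T_tV$ be the optimal value at time $t$ when the problem ends at $t+2H$ with terminal cost $V$. For $\kappa\in\mathbb R^2$, let $W_t^\kappa$ be the optimal value at time $t$ when:

- trajectories with $q_{t+H}=0$ end at $t+H$ with terminal cost $\kappa_0$;
- all others end at $t+2H$ with terminal cost $\kappa_1$.

**Theorem 1.** *Assume A1 and A2, and let $k\ge1$.*

*(a) Suppose that at each time $t$, the policy $\pi$ takes the first action of a policy maximizing the probability of no violation in the next $\min(k\tau+1,N-t)$ steps. Then $\phi^\pi\le\phi^*+CN\rho^k$.*

*(b) For every $V$ with $|V|\le M$ pointwise, there is $\kappa$ with $|\kappa_0|\le M+H$ and $|\kappa_1|\le M$ such that*
$$|\mathcal T_tV-W_t^\kappa|_t\le C(M+H)\rho^k.$$

Thus the Bellman operator over a logarithmic window has an approximately two-parameter range, whatever the dimension. All proofs are in Appendix C.

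### 4.2 Comparison with RESPO

Let $V^\pi$ and $V_c^\pi$ be the expected discounted sums of reward and safety loss over the horizon. At a fixed initial state, we read the optimization proposed in [1] as
$$\max_\pi\ (1-\phi^*)V^\pi-\phi^*V_c^\pi\qquad\text{subject to}\qquad\phi^\pi=\phi^*. \tag{2}$$
One definition differs. In [1], $\phi^*$ is the REF of a policy minimizing $V_c^\pi$. We use the least violation probability, as in [2], and this can be smaller.

The Bellman equation of [1] uses the fact that the violation indicator is binary. Our planner uses a quantitative consequence of the same fact: the flag changes at most once along a trajectory.

## 5 Iterative Reachability Estimation in Polynomial Time

### 5.1 Reachability Estimation on a Window

Let $P_t$ and $P_t^a$ be the passive and controlled kernels on augmented states. For a sequence of functions $f_k$ that vanishes for $k>N$, define
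$$(\mathcal Df)_t(z,a)=(\mathbb E^a-\mathbb E)\Big[\sum_{k>t}f_k(z_k)\,\Big|\,z_t=z\Big].$$
Here $\mathbb E$ refers to the passive system, and $\mathbb E^a$ to taking action $a$ once and then remaining passive. With $V_{N+1}=0$, the functions $f^*_t=V_t-P_tV_{t+1}$ satisfy
$$f_t^*(z)=\min_a\big[c_t(z,a)+(\mathcal Df^*)_t(z,a)\big]. \tag{3}$$

We solve (3) by nested sampling. The recursion has logarithmic depth, so polynomial cost requires each level to multiply the work by only a constant. A one-step likelihood ratio loses a factor $\tau$ in variance. Spreading the likelihood ratio over many steps reduces the variance, but disregards violations during those steps.

We spread it over every dyadic duration and correct for the disregarded violations. The correction at duration $r$ is needed only within $2r$ steps before the *first* violation. It is therefore rare on average along every trajectory, however irregular the unsafe set is. Appendix B defines the estimator.

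**Theorem 2.** *Assume A1. Given $(t,z)$, a randomized algorithm returns $\widehat Q$ with*
$$\mathbb E\max_a|\widehat Q(a)-Q_t(z,a)|\le\varepsilon,$$
*using at most $(\tau e^{N/\tau}/\varepsilon)^C$ units of work.*

### 5.2 Overall Algorithm

Let $\mu_t$ be the passive law of $s_t$. Each value function below is stored as the description of a problem with at most $4H$ steps. It is evaluated on demand by Theorem 2.

> **Algorithm 1: Two-parameter reachability iteration**
>
> **Require:** tolerance $\alpha$ and window $H=k\tau$. Set $I=\lfloor N/(2H)\rfloor$ and $t_i=2Hi$.
>
> 1. Set $\widehat W_I=V_{t_I}$.
> 2. For $i=I-1,\dots,0$:
>    - Set $T_i=\mathcal T_{t_i}\widehat W_{i+1}$ and $M=N+1-t_{i+1}$.
>    - For each $\kappa$ in an $\alpha$-net of $\{|\kappa_0|\le M+H,\ |\kappa_1|\le M\}$, estimate $\ell_i(\kappa)=\mathbb E_{s\sim\mu_{t_i}}\max_q|T_i(s,q)-W^\kappa_{t_i}(s,q)|$.
>    - Set $\widehat W_i=W_{t_i}^\kappa$ for the $\kappa$ with the least estimate.
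> 3. Report an estimate of $\widehat W_0(z_0)$.
> 4. At times in $[t_i,t_{i+1})$, act greedily for the problem with terminal cost $\widehat W_{i+1}$, using action values of accuracy $\alpha$. From $t_I$ on, do the same for the original problem.

### 5.3 Complexity Analysis

**Theorem 3.** *Assume A1 and A2. For any measurable unsafe sets and any costs with $|c_t|\le1$, Algorithm 1 with suitable $\alpha$ and $k$ yields an estimate $\widehat V$ and a controller $\widehat\pi$ such that*
$$\mathbb E|\widehat V-V_0(z_0)|\le\varepsilon,\qquad J(\widehat\pi)\le V_0(z_0)+\varepsilon.$$
*Preprocessing and all $N$ decisions together use at most $(N\tau/\varepsilon)^C$ units of work. In particular, within this bound one can estimate $\phi^*$ and achieve $\phi^{\widehat\pi}\le\phi^*+\varepsilon$.*

The number of queries is independent of $d$, and the arithmetic is linear in $d$.

**Corollary 1.** *Assume A1 and A2. Given $\chi\in[\phi^*,1]$, a bound of the same form suffices to obtain $\widehat\pi$ with*
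$$\phi^{\widehat\pi}\le\chi+\varepsilon,\qquad J(\widehat\pi)\le\inf\{J(\pi):\phi^\pi\le\chi\}+\varepsilon.$$
*If rewards and safety losses are bounded by one, it also suffices to reach the global optimum of (2) within $\varepsilon$, with $\phi^{\widehat\pi}\le\phi^*+\varepsilon$.*

**Corollary 2.** *Assume A1 and A2. Suppose also that each $u_t(\cdot,a)$ is $\Lambda$-Lipschitz and that a known action has $u=0$. Then Theorem 3 and Corollary 1 hold when $b$ and $u$ are unknown, given a simulator that samples the next state from any $(t,s,a)$. The number of simulator calls is at most $d\,(N\tau/\varepsilon)^C$.*

## 6 Lower Bounds

We now remove contraction and noise in turn.

**Theorem 4.** *Let $p=1$, $|\mathcal A|=2$, $\Lambda=1$, $U=16$ and $\tau\ge2$. Consider algorithms that know the dynamics and, for every $h$, estimate $\phi^*$ within $1/4$ with probability at least $2/3$.*

*(a) For a system with $b=0$ and $N/\tau=d^2$, they need at least $e^{d/6}/3$ queries to $h$ in the worst case.*

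*(b) For a system with linear, time-varying $b$ and $N/\tau=d$, they need at least $e^{d/6}/3$ queries.*

*(c) If the noise is deleted from (1), they need at least $2^N/3$ queries for a one-dimensional system satisfying A1 and A2.*

By (a), the factor $1/2$ in A2 cannot be replaced by $1$. By (b), the exponential in $N/\tau$ in Theorem 2 is unavoidable.

## 7 Discussion and Conclusion

For contracting systems of the form (1), optimal persistent safety and the best reward compatible with it can be approximated in time polynomial in dimension, horizon and accuracy. No geometric assumption on the unsafe set is needed.

The exponent grows at least exponentially with $U^2$ in our analysis. The error is additive, and safety is checked at the discrete steps only. The simulator must accept arbitrary states, including unsafe ones, so the results do not give safety during training. State-dependent noise and a moderate exponent remain open.

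## A Notation

| Symbol | Meaning |
|---|---|
| $N,\ \tau$ | number of steps; steps per unit time |
| $z=(s,q)$ | state and violation flag |
| $\Psi$ | weighted product of positive and negative parts |
| $W_t^\kappa$ | window value with two terminal constants |
| $\mathcal D,\ \widehat{\mathcal D}$ | advantage operator and its estimator |
| $L_{r,a}$ | likelihood ratio spread over $r$ steps |

## B Advantage Estimates

This appendix uses only A1. We extend the system beyond the horizon with $b=u=h=0$.

### B.1 Changes of Measure

We use the discrete Girsanov formula. Suppose that each $\xi_k$ is determined before $w_k$ and that $\sum_k|\xi_k|^2\le\mathcal E$. Put
$$L=\exp\Big(-\sum_k\langle\xi_k,w_k\rangle-\tfrac12\sum_k|\xi_k|^2\Big). \tag{4}$$
Under the measure with density $L$, the vectors $w_k+\xi_k$ are independent standard Gaussians. Successive conditioning shows that $\mathbb EL^\lambda\le e^{|\lambda(\lambda-1)|\mathcal E/2}$ for real $\lambda$. It also shows that $\sum_k\langle\xi_k,w_k\rangle$ is sub-Gaussian with variance proxy $\mathcal E$. Since $|L-1|\le|\log L|(1+L)$, Cauchy–Schwarz gives
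$$\|L-1\|_{L^{16}}\le C\sqrt{\mathcal E}\qquad\text{whenever }\mathcal E\le C. \tag{5}$$

**Lemma 1.** *Let $p\le r\le\tau$. Suppose that $r=\tau$ or that $\delta_0$ lies in the range of $\mathsf B$. There are inputs $v_k$ driving*
$$\delta_{k+1}=\delta_k+\Delta(\mathsf S\delta_k+\mathsf Bv_k)$$
*to $\delta_r=0$, with $|\delta_k|\le C|\delta_0|$ and $|v_k|\le C|\delta_0|\tau/r$.*

*Proof.* Put $\theta=r/\tau$, $y^i=\theta^{i-p}\delta^i$ and $A=I+\mathsf S/r$. Then $y_{k+1}=Ay_k+\mathsf B\theta v_k/r$. Also $|y_0|=|\delta_0|$ and $|\delta_k|\le|y_k|$.

The Gramian $G_r=r^{-1}\sum_{k<r}A^k\mathsf B\mathsf B^\top(A^\top)^k$ is a $p\times p$ matrix tensored with $I_m$. It is positive definite for $r\ge p$, by the Kalman rank condition. As $r\to\infty$, it converges to the positive definite matrix $\int_0^1e^{x\mathsf S}\mathsf B\mathsf B^\top e^{x\mathsf S^\top}dx$. Hence $\|G_r^{-1}\|\le C$. Take
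$$\theta v_k=-\mathsf B^\top(A^\top)^{r-1-k}G_r^{-1}A^ry_0.$$
Then $y_r=0$, and the bounds follow from $\|A^k\|\le e$ for $k\le r$. ∎

**Lemma 2.** *Fix $(t,s,a)$ and $1\le r\le\tau$. From the first $r$ steps of a passive path one can compute, with $O(r)$ work, a weight $L_{r,a}$ such that*
$$\|L_{r,a}-1\|_{L^{16}}^2\le\frac C{\tau r},\qquad(\mathbb E^a-\mathbb E)Y=\mathbb E[(L_{r,a}-1)Y]$$
*for every bounded function $Y$ of $(s_k)_{k\ge t+r}$.*

*Proof.* Write $u=u_t(s,a)$. If $r\le p$, use (4) with the single shift $\xi_t=-\sqrt\Delta\,u$.

Otherwise, set $\delta_{t+1}=\Delta\mathsf Bu$ and steer it to $\delta_{t+r}=0$ by Lemma 1. Both $|\delta_k|$ and $|v_k|$ are at most $C/r$. The path $s_k+\delta_k$ solves (1) with first action $a$, no later force, and noise $w_k+\xi_k$. The shifts are
$$\xi_k=\sqrt\Delta\,\big(v_k+b_k(s_k)-b_k(s_k+\delta_k)\big)\qquad(t<k<t+r), \tag{6}$$
and zero at other times. This path agrees with the passive path from time $t+r$ on.

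In both cases $\sum|\xi_k|^2\le C/(\tau r)$, so (4) and (5) apply. ∎

### B.2 The Estimator

Fix $(t,z)$ with $z=(s,q)$. For $0\le j\le j_*:=\lfloor\log_2\tau\rfloor$, put $r_j=2^j$ and $\theta_j=r_j/\tau$. For $j<j_*$, put $I_j=[t+r_j,t+r_{j+1})$.

Along a passive path, define a flag that disregards violations strictly between $t$ and $t+r_j$:
$$q^j_k=\max\Big(q,\max_{t+r_j\le l\le k}\mathbb 1\{h_l(s_l)>0\}\Big),\qquad z_k^j=(s_k,q_k^j)\qquad(k\ge t+r_j).$$
Then $z^0$ is the true augmented path. Each $z^j$ evolves under the passive kernel from time $t+r_j$ on.

Let $E_j$ be the event that $q=0$ and a violation occurs in $I_j$. Outside $E_j$, the paths $z^j$ and $z^{j+1}$ agree from time $t+r_{j+1}$ on. Telescoping gives
$$\sum_{k>t}f_k(z_k)=\sum_{j<j_*}\Big[\sum_{k\in I_j}f_k(z^j_k)+\mathbb 1_{E_j}\!\!\sum_{k\ge t+r_{j+1}}\!\!\big(f_k(z_k^j)-f_k(z_k^{j+1})\big)\Big]+\!\!\sum_{k\ge t+r_{j_*}}\!\!f_k(z_k^{j_*}). \tag{7}$$
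A term with index $j$ depends only on $(s_k)_{k\ge t+r_j}$, so Lemma 2 applies to it with $r=r_j$.

A *procedure* $g$ returns a random number $g_k(z)$ on input $(k,z)$. It uses fresh randomness at each call and returns zero for $k>N$. Let $\nu(l)=2^{-\lfloor l/\tau\rfloor-1}/\tau$, a probability distribution on $l\ge0$. Define $(\widehat{\mathcal D}g)_t(z,a)$ as the sum of the following terms, computed from independent passive paths.

- **Near terms**, for $j<j_*$. With probability $\theta_j^{1/2}$, draw $k$ uniformly from $I_j$ and return
$$\theta_j^{-1/2}(L_{r_j,a}-1)\,r_j\,g_k(z_k^j).$$
Otherwise return zero.

- **Crossing terms**, for $j<j_*$. Average $n_j=\lceil\theta_j^{-1/4}\rceil$ independent copies of
$$(L_{r_j,a}-1)\,\mathbb 1_{E_j}\,\frac{g_k(z_k^j)-g_k(z_k^{j+1})}{\nu(l)},\qquad l\sim\nu,\quad k=t+r_{j+1}+l.$$
The procedure $g$ is called only when $E_j$ occurs.

- **Far term.** Return $(L_{r_{j_*},a}-1)\,g_k(z^{j_*}_k)/\nu(l)$, where $l\sim\nu$ and $k=t+r_{j_*}+l$.

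By (7) and Lemma 2, $\mathbb E\,\widehat{\mathcal D}g=\mathcal D(\mathbb Eg)$ whenever $g$ has uniformly bounded second moments.

## C Proofs

### C.1 Proposition 1 with Proof

Fix a starting time and a duration. Let $X_x^\pi$ be the endpoint from $x$ under $\pi$. Let $X_x$ be the passive endpoint with the same noise.

**Lemma 3.** *Under A1 and A2 there are $C_1,C_2\ge1$, depending only on $p,\Lambda,U$, with the following properties.*

*(i) For every duration, $|X_x^\pi-X_x|\le C_1$, and $X_x$ is a $C_1$-Lipschitz function of the whole noise vector.*

*(ii) For duration $\tau$, $|x-y|\le10C_1$ and $0\le F\le1$, each of $\mathbb EF(X_x)$ and $\mathbb EF(X_y^\pi)$ is at most $C_2$ times the square root of the other.*

*(iii) If $t=0$ or $t\ge\tau$, and $0\le F\le1$, then $|F|_t\le C_2(\mathbb E_{\mu_t}F)^{1/2}$.*

*Proof.* (i) Over at most $\tau$ steps, the passive flow is $K$-Lipschitz with $K=e^{1+\Lambda}$. In that time, the control adds perturbations of total norm at most $\sigma=U$. A change of noise from $w$ to $w'$ adds at most $\sigma=|w-w'|$, by Cauchy–Schwarz. In either case, A2 shows that the distances at successive unit times satisfy $e_{i+1}\le e_i/2+K\sigma$. The distance is therefore at most $3K^2\sigma$ at all times.

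(ii) Let $s'$ be the controlled path from $y$. Steer $\delta_0=y-x$ to zero in $\tau$ steps by Lemma 1. Then $s=s'-\delta$ is a passive path from $x$ with the same endpoint as $s'$. Its noise is shifted by
$$\xi_k=\sqrt\Delta\,\big(u_k-v_k+b_k(s_k')-b_k(s_k)\big),\qquad\sum_k|\xi_k|^2\le C.$$
Thus $\mathbb EF(X_x)=\mathbb E[LF(X^\pi_y)]$, where $\mathbb EL^2$ and $\mathbb EL^{-1}$ are at most $C$. Apply Cauchy–Schwarz to $L\cdot F$ and to $(LF)^{1/2}(F/L)^{1/2}$.

(iii) The case $t=0$ is immediate. Otherwise, drive the controlled and passive paths by the same noise until $t-\tau$. They are then within $C_1$ of each other, by (i). Apply (ii) conditionally, followed by Jensen's inequality. ∎

*Proof of Proposition 1.* Put $\alpha_0=1/(4C_2^2)$ and $\eta=\alpha_0/(16C_1)$. If $F_+$ or $F_-$ vanishes identically, both claims are immediate. Otherwise,
$$\psi(y)=\sup_x\big(\log F_+(x)-\eta|x-y|\big)$$
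is finite and $\eta$-Lipschitz. With $\Omega=\{F>0\}$, we have
$$F_+\le e^\psi\,\mathbb 1_\Omega,\qquad F_-\le\Psi(F)\,e^{-\psi}\,\mathbb 1_{\Omega^c}.$$

A $\sigma$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$ [29, Theorem 5.5]. Combining this with Lemma 3(i), Cauchy–Schwarz and $\eta C_1\le1$ gives
$$\mathbb EF_+(X_x^\pi)\le e^{\mathbb E\psi(X_x)+2\eta C_1}\,\mathbb P(X_x^\pi\in\Omega)^{1/2},$$
$$\mathbb EF_-(X_y^{\pi'})\le\Psi(F)\,e^{-\mathbb E\psi(X_y)+2\eta C_1}\,\mathbb P(X_y^{\pi'}\notin\Omega)^{1/2}.$$
These hold for every duration and all $\pi,\pi'$. Taking $x=y$ and multiplying proves the second claim, since $e^{4\eta C_1}\le2$.

Now take duration $\tau$. By A2, $\mathbb E\psi(X_x)-\mathbb E\psi(X_y)\le\eta|x-y|/2$. Hence
$$\frac{F'_+(x)F'_-(y)e^{-\eta|x-y|}}{\Psi(F)}\le e^{4\eta C_1-\eta|x-y|/2}\sup_{\pi,\pi'}\big[\mathbb P(X_x^\pi\in\Omega)\,\mathbb P(X_y^{\pi'}\notin\Omega)\big]^{1/2}.$$

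**Case 1: $|x-y|\ge10C_1$.** The right side is at most $e^{-\eta C_1}=e^{-\alpha_0/16}$.

**Case 2: $|x-y|<10C_1$.** If $\mathbb P(X_x\in\Omega)\ge1/2$, Lemma 3(ii) gives $\mathbb P(X_y^{\pi'}\in\Omega)\ge\alpha_0$ for every $\pi'$. Otherwise it gives $\mathbb P(X_x^\pi\notin\Omega)\ge\alpha_0$ for every $\pi$. The right side is then at most $e^{\alpha_0/4}(1-\alpha_0)^{1/2}\le e^{-\alpha_0/4}$.

The first claim follows with $\rho^2=e^{-\alpha_0/16}$. ∎

### C.2 Theorem 1 with Proof

Suppose that two problems differ only in their terminal costs, and let $F_l$ be the difference of their values at time $l$. Using an optimal policy of each problem in the other gives
$$(F_l)_\pm(z)\le\sup_\pi\mathbb E^\pi[(F_{l'})_\pm(z_{l'})\mid z_l=z]\qquad(l\le l'). \tag{8}$$
The same holds for maximization problems. By concatenating policies, we also get
$$|F_l|_l\le|F_{l'}|_{l'}. \tag{9}$$

**Part (a).** Fix $(t,s)$ with $q_t=0$, and put $t'=t+1+k\tau$. If $t'\ge N$, the chosen action is optimal.

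Otherwise, let $\sigma_l(x)$ and $\sigma'_l(x)$ be the largest probabilities of no violation in $(l,N]$ and $(l,t']$, respectively, given $s_l=x$. For $\kappa\in[0,1]$, set $F_l=\sigma_l-\kappa\sigma'_l$. This is the difference, at flag zero, of the values for the terminal payoffs $(1-q)\sigma_{t'}$ and $(1-q)\kappa$. At flag one the difference vanishes. By (8) and Proposition 1,
$$\Psi(F_{t+1})\le\rho^{2k}.$$

Let $e_\pm=\max_a\mathbb E^a[(F_{t+1})_\pm(s_{t+1})\mid s_t=s]$. These numbers are continuous in $\kappa$. We have $e_-=0$ at $\kappa=0$, and $e_+=0$ at $\kappa=1$. Choose $\kappa$ with $e_+=e_-$. The second claim of Proposition 1 gives $e_\pm\le\sqrt2\rho^k$.

For every first action, the optimal probability of safety through $N$ is therefore within $\sqrt2\rho^k$ of $\kappa$ times the optimal probability through $t'$. An action maximizing the latter loses at most $2\sqrt2\rho^k$ in the former. Summing these losses over time proves (a).

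**Part (b).** We choose the two constants in turn.

*Step 1 (flag one).* On $[t+H,t+2H]$, compare the values at flag one for the terminal costs $V(\cdot,1)$ and $\kappa_1\in[-M,M]$. Their difference $F$ at time $t+H$ satisfies $\Psi(F)\le4M^2\rho^{2k}$. It is nonnegative for $\kappa_1=-M$ and nonpositive for $\kappa_1=M$. By continuity, some $\kappa_1$ gives $|F_+|_{t+H}=|F_-|_{t+H}$. Both are then at most $CM\rho^k$.

In the problem defining $\mathcal T_tV$, replace the flag-one value at time $t+H$ by this approximation. Call the resulting values $\widetilde V_l$. By (9),
$$|\mathcal T_tV-\widetilde V_t|_t\le CM\rho^k.$$

*Step 2 (flag zero).* On $[t,t+H]$, the values $\widetilde V_l$ agree at flag one with those of the problem defining $W_t^\kappa$. By (8), their difference at flag zero satisfies the hypothesis of Proposition 1 on each unit interval.

We have $|\widetilde V_{t+H}(\cdot,0)|\le M+H$. Repeat the balancing argument of Step 1, now at time $t$ and with $\kappa_0\in[-M-H,M+H]$. This gives
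$$|\widetilde V_t-W_t^\kappa|_t\le C(M+H)\rho^k.$$
Adding the two bounds proves (b). ∎

### C.3 Theorem 2 with Proof

#### C.3.1 Proof Overview

We measure both error and work by averages along passive paths. Step 1 shows that $\mathcal D$ is a contraction. Steps 2 and 3 show that $\widehat{\mathcal D}$ increases variance and work by constant factors. Step 4 applies the multilevel recursion.

#### C.3.2 Proof Details

Put $\beta=1600e^{U^2}$ and $\omega_t=e^{\beta(N-t)/\tau}$. For a procedure $g$, define
$$\|g\|^2=\sup_{t,z}\ \frac\tau{\omega_t}\sum_{k=t}^{t+\tau-1}\mathbb E[g_k(z_k)^2\mid z_t=z].$$
The expectation includes the randomness of $g$. For outputs indexed by actions, take the largest absolute value before squaring. The triangle inequality holds, $\|\mathbb Eg\|\le\|g\|$, and
$$\mathbb Eg_t(z)^2\le\omega_0\|g\|^2\qquad\text{for all }t,z. \tag{10}$$

**Step 1 (contraction).** We show that $\|\mathcal Df\|\le\|f\|/4$ for bounded deterministic $f$.

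Let $Y_k(z)=\mathbb E[\sum_{l\ge k}f_l(z_l)\mid z_k=z]$. The $\chi^2$-divergence of $P_k^a$ from $P_k$ is at most $e^{U^2/\tau}-1\le e^{U^2}/\tau$. Therefore
$$\max_a(\mathcal Df)_k(z,a)^2\le\frac{e^{U^2}}\tau\operatorname{Var}\big(Y_{k+1}(z_{k+1})\mid z_k=z\big).$$
Martingale increments are orthogonal. So from any start at time $t$,
$$\tau\sum_{k\ge t}\mathbb E\max_a(\mathcal Df)_k(z_k,a)^2\le e^{U^2}\,\mathbb E\Big(\sum_{k>t}f_k(z_k)\Big)^2.$$

Split the last sum into the blocks $[t+2^i,t+2^{i+1})$, and put $y_i=\beta2^i/\tau$. Covering block $i$ by intervals of length $\tau$ bounds its sum of second moments by $2\omega_te^{-y_i}\|f\|^2/\tau$. By Cauchy–Schwarz, the sum over that block has $L^2$ norm at most $(2\omega_ty_ie^{-y_i}/\beta)^{1/2}\|f\|$.

Since $(ye^{-y})^{1/2}\le\min(y^{1/2},y^{-1/2})$, we have $\sum_i(y_ie^{-y_i})^{1/2}\le7$. Hence
$$\|\mathcal Df\|^2\le98e^{U^2}\beta^{-1}\|f\|^2\le\|f\|^2/16.$$

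**Step 2 (variance).** We show that there is a constant $B\le C$ such that an average of $n$ independent copies of $\widehat{\mathcal D}g$ differs from its mean by at most $\sqrt{B/n}\,\|g\|$ in norm.

Fix a start $(t_*,z_*)$ and put $G=\omega_{t_*}\|g\|^2$, which we may assume positive. Draw $t$ uniformly from $[t_*,t_*+\tau)$, and follow a passive path to $z_t$. A path drawn by the estimator at $(t,z_t)$ has the law of the continuation of this path, so we identify the two when bounding each term. Write $\overline{\mathbb E}$ for the resulting expectation.

The terms of the estimator are independent given $(t,z_t)$, and the number of actions is constant. It thus suffices to fix $a$ and bound the sum, over terms $X$, of
$$\Sigma(X)=\tau^2\,\overline{\mathbb E}\operatorname{Var}(X\mid t,z_t)$$
by $CG$. We use three estimates.

First, from any state at any time $t'\ge t_*$, with $l\sim\nu$,
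$$\mathbb E\big(g_{t'+l}(z_{t'+l})/\nu(l)\big)^2\le G\sum_{i\ge0}2^{i+1}e^{-\beta i}\le4G. \tag{11}$$

Second, a path has only one first violation. So on every path,
$$\sum_t\mathbb 1\{q_t=0\text{ and a violation occurs in }(t,t+r)\}\le r. \tag{12}$$

Third, suppose that $0\le R\le1$ and $\overline{\mathbb E}R\le C\theta_j$. Hölder's inequality and Lemma 2 give
$$\tau^2\,\overline{\mathbb E}\big[(L_{r_j,a}-1)^2R\big]\le C\theta_j^{-1}(\overline{\mathbb E}R)^{7/8}\le C\theta_j^{-1/8}. \tag{13}$$

*Far term.* Condition on the path up to $t+r_{j_*}$. Since $\theta_{j_*}>1/2$, (11) and (13) with $R=1$ give $\Sigma\le CG$.

*Crossing term $j$.* By (12), $\overline{\mathbb E}\mathbb 1_{E_j}\le2\theta_j$. Condition on the path up to $t+r_{j+1}$, and apply (11) to both $z^j$ and $z^{j+1}$. Then (13) gives
$$\Sigma\le CG\,\theta_j^{-1/8}/n_j\le CG\,\theta_j^{1/8}.$$

*Near term $j$.* Put
$$R=\frac\tau G\,\mathbb E\Big[\sum_{k\in I_j}g_k(z_k^j)^2\,\Big|\,t,\text{ the path up to }t+r_j\Big]\in[0,1].$$
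We have $z^j_k=z_k$ unless $q_t=0$ and a violation occurs in $(t,t+r_j)$. By (12), this exception contributes at most $\theta_j$ to $\overline{\mathbb E}R$.

For the remaining contribution, each $k$ belongs to $I_j$ for at most $r_j$ values of $t$. All such $k$ lie in $[t_*,t_*+2\tau)$, where $\sum_k\mathbb Eg_k(z_k)^2\le2G/\tau$. Thus $\overline{\mathbb E}R\le3\theta_j$.

The averaged second moment of the near term equals $\theta_j^{1/2}G\,\overline{\mathbb E}[(L_{r_j,a}-1)^2R]$. So (13) gives $\Sigma\le CG\theta_j^{3/8}$.

The $\theta_j$ are geometric and at most one, so these bounds sum to at most $CG$.

**Step 3 (work).** Let $\mathrm{work}_k(z)$ be the expected work of $g$ on input $(k,z)$, and define
$$[g]=\sup_{t,\,z,\,1\le r\le\tau}\ \Big(\frac r\tau\Big)^{1/4}\frac1r\sum_{k=t}^{t+r-1}\mathbb E[\mathrm{work}_k(z_k)\mid z_t=z].$$
The expected work at any single input is at most $\tau^{1/4}[g]$.

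The calls to $g$ in the near terms cost at most $\sum_j\theta_j^{1/2}\theta_j^{-1/4}[g]\le C[g]$. The distribution $\nu$ is a mixture of uniform distributions on intervals of length $\tau$. Hence the call in the far term costs at most $[g]$, and the calls in the crossing terms cost at most
$$2[g]\sum_jn_j\,\mathbb P(E_j\mid z_t).$$

Average the last sum over $r$ consecutive times along a passive path. By (12), the average is at most
$$\sum_j2\theta_j^{-1/4}\min(1,2r_j/r)\le C(r/\tau)^{-1/4}.$$
Simulating the paths and weights takes at most $w_0=C(N\tau)^C$ further units. Therefore
$$[\widehat{\mathcal D}g]\le C[g]+w_0. \tag{14}$$

**Step 4 (multilevel recursion).** Let $M_i=\lceil36B\cdot16^i\rceil$ and $g^0=0$. For $n\ge1$, define
$$g^n_t(z)=\min_a\Big[c_t(z,a)+\sum_{l=1}^{n-1}\operatorname{avg}_{M_{n-l}}\big(\widehat{\mathcal D}(g^l-g^{l-1})\big)_t(z,a)\Big],$$
where $\operatorname{avg}_M$ averages $M$ independent copies. The sum over $l$ has mean $\mathcal D(\mathbb Eg^{n-1})$.

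Put $e_n=\|g^n-f^*\|$. By (3) and Steps 1 and 2,
$$e_n\le\tfrac14e_{n-1}+\sum_{l=1}^{n-1}\tfrac16\,4^{-(n-l)}(e_l+e_{l-1}).$$
Induction gives $e_n\le2^{-n}e_0$, and $e_0\le2\tau(N+1)$. By (14),
$$[g^n]\le Cw_0+C\sum_{i=1}^{n-1}16^i\big([g^{n-i}]+[g^{n-i-1}]+w_0\big).$$
It follows that $[g^n]\le C^nw_0$, for a larger $C$.

Take $n=\lceil C(N/\tau+\log(\tau/\varepsilon))\rceil$. By (10), $g^n$ estimates $f^*$ at every point with root mean square error at most $\varepsilon/(4N|\mathcal A|)$. We also have
$$Q_t(z,a)=c_t(z,a)+\mathbb E^a\sum_{k>t}f_k^*(z_k),\qquad|f^*_k|\le2(N+1).$$
For each action, average this expression over $C(N/\varepsilon)^C$ paths, with $g^n$ in place of $f^*$. The expected maximal error is at most $\varepsilon/2$. Since $N\le\tau e^{N/\tau}$, the expected work is at most $(\tau e^{N/\tau}/\varepsilon)^C$.

Finally, clip the output to $[-N-1,N+1]$, and stop with output zero if the work exceeds $4(N+1)/\varepsilon$ times this bound. By Markov's inequality, this adds at most $\varepsilon/2$ to the expected error. ∎

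### C.4 Theorem 3 with Proof

**Step 1 (evaluating the windows).** The problem defining $W_t^\kappa$ has the form of Section 3.2. To see this, make the unsafe set empty after $t+H$, set the running cost at flag zero to zero from $t+H$ on, and use the terminal cost $\kappa_q$.

Concatenating intervals shows that $T_i$ is also the value of such a problem, with at most $4H$ steps. By induction, $T_i$ and all candidates for $\widehat W_i$ are bounded by $N+1-t_i$.

Choose $k=\lceil C\log(N/\alpha)\rceil$ so that the error in Theorem 1(b) is at most $\alpha$. This is possible because $M+H\le2N+1$ whenever $I\ge1$. Then $e^{4H/\tau}\le(N/\alpha)^C$. By Theorem 2, any of these values or action values can be estimated to accuracy $\alpha'$ with $(N\tau/(\alpha\alpha'))^C$ work.

**Step 2 (fitting).** There are polynomially many pairs $(i,\kappa)$, and each $\ell_i(\kappa)$ is the mean of a variable in $[0,2N+2]$. We use sample averages, Step 1, Markov's inequality and a union bound. With $(N\tau/\alpha)^C$ work, all the estimates are then within $\alpha$, except with probability $\alpha$. Condition on this event.

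The function $W_t^\kappa$ is $1$-Lipschitz in $\kappa$ for the supremum norms. By Theorem 1(b), the net contains a point with $\ell_i\le2\alpha$. The selected point therefore has $\ell_i\le4\alpha$. Lemma 3(iii) gives
$$|T_i-\widehat W_i|_{t_i}\le\epsilon_0:=C\sqrt{N\alpha}. \tag{15}$$

**Step 3 (accumulating errors).** By (9) and (15),
$$|\widehat W_i-V_{t_i}|_{t_i}\le\epsilon_0+|\widehat W_{i+1}-V_{t_{i+1}}|_{t_{i+1}}.$$
Hence $|\widehat W_0(z_0)-V_0(z_0)|\le I\epsilon_0$.

Each greedy decision loses at most $2\alpha$ in expectation. The bound (15) holds under every policy, including $\widehat\pi$. Thus, for $i<I$,
$$\mathbb E^{\widehat\pi}\Big[\sum_{t=t_i}^{t_{i+1}-1}c_t(z_t,a_t)+\widehat W_{i+1}(z_{t_{i+1}})\Big]\le\mathbb E^{\widehat\pi}\,\widehat W_i(z_{t_i})+\epsilon_0+4H\alpha.$$
Summing over $i$ and including the final interval gives
$$J(\widehat\pi)\le V_0(z_0)+2I\epsilon_0+2N\alpha.$$

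Failure in Step 2 and the estimation of $\widehat W_0(z_0)$ add at most $CN\alpha$ to either expected error. Taking $\alpha=\varepsilon^2/(CN^3)$ completes the proof. ∎

### C.5 Corollary 1 with Proof

This is a standard Lagrangian reduction. Let $J^*$ be the constrained infimum. Put $\lambda_{\max}=(2N+3)/\varepsilon$, $n=\lceil(2\lambda_{\max}/\varepsilon)^2\rceil$ and $\lambda_1=0$.

In round $i$, let $\pi_i$ be the controller of Theorem 3 for the objective $J(\pi)+\lambda_i\phi^\pi$, with accuracy $\varepsilon/2$. It satisfies
$$J(\pi_i)+\lambda_i(\phi^{\pi_i}-\chi)\le J^*+\varepsilon/2.$$
Simulate it once and put $G_i=q_N-\chi$, which has conditional mean $\phi^{\pi_i}-\chi$. Let $\lambda_{i+1}$ be the projection of $\lambda_i+\lambda_{\max}n^{-1/2}G_i$ onto $[0,\lambda_{\max}]$.

Since $|G_i|\le1$, projected gradient ascent [30] satisfies $\sum_i(\lambda-\lambda_i)G_i\le\lambda_{\max}\sqrt n$ for every $\lambda$ in this interval. Taking expectations, the uniform mixture $\widehat\pi$ of the $\pi_i$ obeys
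$$J(\widehat\pi)+\lambda(\phi^{\widehat\pi}-\chi)\le J^*+\varepsilon.$$
The choices $\lambda=0$ and $\lambda=\lambda_{\max}$ give the first claim, because $|J|\le N+1$.

For (2), use Theorem 3 with accuracy $\alpha^2$ to obtain $\widehat\phi\in[0,1]$. It is within $\alpha$ of $\phi^*$, except with probability $\alpha$. Apply the first claim with accuracy $\varepsilon/2$, with $\chi=\min(1,\widehat\phi+\alpha)$, and with $\widehat\phi$ in the weights of (2). The additional errors are $O(N\alpha)$, so $\alpha=\varepsilon/(CN)$ suffices. ∎

### C.6 Corollary 2 with Proof

The simulator supplies samples from $\mu_t$ and runs of any controller. It remains to implement each call to Theorem 2.

Let $\zeta\le1/\tau$. Choose a grid in $\mathbb R^d$ so fine that rounding changes $b_t+u_t(\cdot,a)$ by at most $\zeta/2$. One simulator call gives this drift plus $\mathcal N(0,\tau I_m)$ noise. An average of $n$ calls is therefore within $\zeta/2$, except with probability $4m\tau/(n\zeta^2)$. During a planner call, estimate the drift at a time, grid point and action when it is first requested, and store the result.

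For the analysis, draw all of these countably many estimates in advance, and replace each inaccurate one by the true value at its grid point. This defines a system whose drift is everywhere within $\zeta$ of the true drift. Taking the idle action as passive, it satisfies
$$|\widetilde u|\le U+2,\qquad|\widetilde b_t(x)-\widetilde b_t(y)|\le\Lambda|x-y|+2\zeta.$$
The proof of Theorem 2 uses Lipschitz continuity only to bound (6). That bound still holds, because $\zeta\le1/r$. So Theorem 2 applies to this system.

Under any policy, the two path laws have relative entropy at most $N\zeta^2/(2\tau)$. By Pinsker's inequality, their action values differ by at most $CN^{3/2}\zeta$.

The actual run differs from the analyzed run only if it requests an inaccurate estimate. The number of requests is polynomial and independent of $d$. We may therefore take $\zeta$ inverse polynomial and $n=d(N\tau/\varepsilon)^C$, which makes both errors as small as Algorithm 1 requires. ∎

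### C.7 Theorem 4 with Proof

In each case $s_0=0$, and violations are possible only at time $N$.

Suppose there are $K$ disjoint sets, each of which can be reached at time $N$ with probability at least $9/10$. If the final safe set is one of them, then $\phi^*\le1/10$. If it is empty, then $\phi^*=1$. On the empty instance, an algorithm making at most $n$ queries touches one of the $K$ sets with probability at most $n/K$. Unless it touches that set, its runs on the two instances coincide. Success on both instances therefore requires $n\ge K/3$.

For (a) and (b), divide the horizon into $d$ equal periods. In period $i$, the two actions apply the force $\pm16$ to coordinate $i$.

In (a), a constant action during period $i$ gives that coordinate a final mean of $\pm16d$ and a variance of $d^2$.

In (b), give coordinate $x_i$ the drift $-x_i$ before period $i$, zero during it, and $+x_i$ afterwards. At the end of period $i$, its mean is $\pm16$ and its variance is at most $2$. After division by the subsequent expansion factor, later noise adds variance at most $\Delta\sum_{l\ge1}(1+\Delta)^{-2l}\le1/2$.

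In both cases, Chebyshev's inequality shows that each final coordinate has the intended sign with probability at least $99/100$. By Markov's inequality, fewer than $d/10$ signs are wrong with probability at least $9/10$.

Greedy packing and Hoeffding's inequality give at least $e^{2(3/10)^2d}\ge e^{d/6}$ sign vectors at pairwise Hamming distance at least $d/5$. For each of them, take the states whose sign pattern is at distance less than $d/10$ from it. These sets are disjoint, which proves (a) and (b).

For (c), take $b(s)=-s$ and $u=\pm1$. Assumption A2 holds because $(1-\Delta)^\tau\le1/e$. The endpoints are
$$\Delta\sum_{t<N}a_t(1-\Delta)^{N-1-t},\qquad a_t\in\{-1,1\}.$$
A nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$, so these $2^N$ endpoints are distinct. Use them as singleton safe sets. ∎
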